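# The Price of Consistency in Discrete Uniform Generation from Coin Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumbroso's Fast Dice Roller draws an exactly uniform integer below $n$ with at most $\log_2 n+2$ coin flips on average. We ask how much of this efficiency survives when the dice of all ranges read the same stream of flips, in order, and the outcome must be stable as $n$ grows. Suppose that it changes as rarely as uniformity allows, as in consistent hashing. Then the best bound on the expected cost that holds for all large $n$ is asymptotic to $\frac{3-\ln 2}{2}\log_2 n\approx1.153\log_2 n$. More generally, suppose that it may change $\lambda+o(1)$ times as often, where $\lambda=L/2+q$ is fixed, $L\ge1$ is an integer and $\frac12\le q<1$. Then the best such bound on the excess over $\log_2 n$ is asymptotic to $1-q+q\ln q$ times the $L$-fold iterated logarithm of $n$. Only flips are counted, not running time.

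---

A simulation is often rerun from the same seed with one more particle or one more site, and the two runs are compared. A storage system uses a key as a seed to choose one of $n$ servers, and then acquires another server. In both cases, a uniform draw of range $n$ should usually keep its value when $n$ increases by one.

The Fast Dice Roller (FDR) of Lumbroso [12] attains, for each $n$, the optimal expected number of flips found by Knuth and Yao [9]. But it is far from stable. Let $2^\nu+2\le n\le\frac43 2^\nu$, and let the first $\nu+2$ flips spell an integer $c\in[2n,3n-3)$. Then FDR returns $c-2n$ for the range $n$, and $c-2n+2$ for the range $n-1$. This event has probability at least $\frac14-o(1)$, whereas uniformity only forces a change with probability $1/n$. This article determines the asymptotic cost of coming within any fixed factor of $1/n$.

**The common-stream model.** Write $[n]=\{0,\dots,n-1\}$, $\log=\log_2$, and $\log^{(L)}$ for the $L$-fold iterate of $\log$. A *die* of range $n$ is a decision tree that reads a stream of fair flips in order. It stops almost surely, after $T_n$ flips, with an outcome $X_n$ that is uniform on $[n]$. No leaf can have probability above $1/n$, so $T_n\ge\log n$.

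A *roller* consists of one die for each $n\ge1$, all applied to the same stream. Its *toll* and its *churn* are
$$t_n=\mathbb E T_n-\log n,\qquad \lambda_n=n\,\mathbb P(X_n\ne X_{n-1}).$$
For FDR, $t_n\le2$. For every roller $\lambda_n\ge1$, because the value $n-1$ is new. The roller is *consistent* if equality always holds, that is, if $X_n\in\{X_{n-1},n-1\}$ almost surely.

As with the `flip()` instruction of [12], a die pays for every flip up to the last one that it uses. Our lower bounds depend on this, and do not cover random access to the stream.

**Consistent generation.** Work on the random-bit cost of dice has continued with Huber and Vargas [6] for a single roll, and with Draper and Saad [2, 3] for sequences of rolls in bounded memory. It places no constraint between the outcomes that different ranges give on one stream.

That constraint comes from consistent hashing, introduced by Karger et al. [8]. For values numbered consecutively, Lamping and Veach [10] gave an algorithm that uses about $\ln n$ uniform reals. Ioffe's consistent weighted sampling [7], and the algorithms of Leu [11] and Ertl [4], take constant expected time. Ertl's JumpBackHash is the closest work, since it is exact and reads a single stream. For $2\le n\le 2^M$ it consumes between two and three $M$-bit words on average, hence at least $2\log n$ flips. We know of no published lower bound for consistent dice beyond that of Knuth and Yao.

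We borrow three ideas from this literature. A random periodic set on the logarithmic scale appears in [7]. Generating the changes backwards, and alternating between two random words, both appear in [4]. Iterated logarithms also govern the trade-off between moves and wasted bits in hash tables, found by Bender et al. [1] in a different model.

**Our contribution.** Put
$$\psi(q)=1-q+q\ln q .$$

**Main Theorem.** *Fix $\lambda\ge1$, and write $\lambda=L/2+q$ with $L\ge1$ an integer and $\frac12\le q<1$. Among all rollers with $\limsup\lambda_n\le\lambda$, the minimum of*
$$\limsup_{n\to\infty}\ \frac{t_n}{\log^{(L)}n}$$
*is exactly $\psi(q)$. For $\lambda=1$, it is attained by a consistent roller.*

| churn $\lambda$ | optimal toll (constants rounded) |
|---|---|
| $1$ | $0.153\,\log n$ |
| $5/4$ | $0.034\,\log n$ |
| $3/2$ | $0.153\,\log\log n$ |
| $7/4$ | $0.034\,\log\log n$ |
| $2$ | $0.153\,\log\log\log n$ |

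The first row has a simple informal explanation. Two successive values of a consistent roller carry about $2\log n$ bits together. So at least every second value costs $2\log n$ flips, while the others may cost only $\log n$. On the scale of $\ln n$, the lifetime of a value is exponentially distributed. The best one can do is to make the shorter-lived half of the values the expensive ones, and that half occupies a fraction $\psi(\frac12)=(1-\ln2)/2$ of the time.

Sections 1 and 2 build a roller that does this. Section 3 proves the lower bound for every $\lambda$, and Section 4 matches it.

## 1. The Alternating Dice Roller algorithm

The algorithm cuts the integers into short blocks. A random *skeleton* decides in which blocks the outcome changes, and a *countdown* decides where it changes inside a block.

### 1.1 The skeleton

For $0<u<\frac12$, define a long gap $\ell=-\ln u$ and a short gap $\ell'=-\ln(1-u)$. Choose $(u,\varphi)$ uniformly in the region
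$$0<u<\tfrac12,\qquad 0\le\varphi<\ell+\ell',$$
which has area $\int_0^1-\ln u\,du=1$. The skeleton is the sequence $(z_j)_{j\in\mathbb Z}$ given by
$$\ln z_{2j}=\varphi+j(\ell+\ell'),\qquad \ln z_{2j+1}=\ln z_{2j}+\ell .$$
Thus points of even index are followed by a long gap, and points of odd index by a short one. Let $Z(x)$ be the last point below $x$.

**Lemma 1.** *Let $0<x<y$ and $\frac12\le q<1$.*

1. *$Z(x)$ is uniform on $(0,x)$.*
2. *The probability that $Z(x)$ has odd index and $u<1-q$ is $\psi(q)$.*
3. *The probability that $[x,y)$ contains a point and $u\ge1-q$ is at most $(2q-1)\ln(y/x)$.*

*Proof.* For each $u$, the shift $\varphi$ runs through a full period. Hence the pairs $(u,\ln z_j)$ with $j$ even have Lebesgue measure on $(0,\frac12)\times\mathbb R$ as their intensity, and so do those with $j$ odd. It follows that $\ln(x/Z(x))$ has, at $d>0$, the density
$$|\{u<\tfrac12:\ell>d\}|+|\{u<\tfrac12:\ell'>d\}|=|\{u\in(0,1):-\ln u>d\}|=e^{-d}.$$
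This proves part 1. The probability in part 2 is $\int_0^{1-q}\ell'\,du=\psi(q)$. The bound in part 3 is the expected number of points in $[x,y)$, counted on the event $u\ge1-q$. ∎

### 1.2 Crossing a block

Let $1\le a<b$ be integers, and put
$$\delta=1-\frac ab,\qquad \theta_x=\frac{x-a}{\delta x}\quad(a\le x\le b).$$
A *countdown* on $[a,b)$ starts with a uniform integer $J_1\in[a,b)$. While $J_j\ge a$, it draws $J_{j+1}$ uniformly from $[J_j]$. Let $C_x$ be its first term below $x$.

Given random values $U\in[a]$ and $W\in[b]$, we pass from $X_a=U$ to $X_b=W$ by the rule
$$X_x=\begin{cases}U&\text{if } C_x<a,\\ W&\text{if } C_x\ge a\text{ and }W<x,\\ C_x&\text{otherwise.}\end{cases}\tag{1}$$
If $U=W$, then $X_x=U$ throughout, and the countdown need not be drawn. We use two kinds of crossing.

- In a *tied* crossing, $W=J_1$, and $U$ is independent of the countdown.
- In a *free* crossing, $(U,W)$ is independent of the countdown, and $\mathbb P(W=i)$ is the same for all $i\in[a,b)$.

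A free crossing allows $U$ and $W$ to be made from the same flips, at the price of additional changes.

**Lemma 2.** *Consider a mixture of tied and free crossings of $[a,b)$. Suppose that, in the mixture, $U$ is uniform on $[a]$ and $W$ is uniform on $[b]$. Then each $X_x$ is uniform on $[x]$, and for $a<x\le b$,*
$$\lambda_x\le\frac{\mathbb P(U\ne W)+\theta_{x-1}\,\mathbb P(\text{the crossing is free and }W\ge a)}{\delta}.\tag{2}$$
*In a tied crossing, $X_x\in\{X_{x-1},x-1\}$.*

*Proof.* If $J_1$ were uniform on $[b]$, the first term below $x$ would be uniform on $[x]$. The countdown is this process conditioned on $J_1\ge a$. That event has probability $\delta$, and is implied by $C_x\ge a$. Hence
$$\mathbb P(C_x=i)=\frac1{\delta x}\quad(a\le i<x),\qquad \mathbb P(C_x\ge a)=\theta_x .$$
If $C_x\neq x-1$, then $C_{x-1}=C_x$. Otherwise $C_{x-1}$ is the next term, which is uniform on $[x-1]$. Therefore
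$$\mathbb P(C_x=x-1,\ C_{x-1}\ge a)=\theta_{x-1}/x .$$

For both kinds of crossing, the values in $[a,x)$ are equally likely, and a value $i<a$ has probability $(1-\theta_x)\mathbb P(U=i)+\theta_x\mathbb P(W=i)$. Both properties pass to mixtures. Since $(1-\theta_x)/a+\theta_x/b=1/x$, the outcome is uniform.

In a tied crossing, $X_x=C_x$ whenever $C_x\ge a$. A change therefore implies $X_x=C_x=x-1$, which has probability $1/(\delta x)$. Also, $U\ne W$ always holds.

In a free crossing, let $\pi=\mathbb P(W\ge a)$. A change requires one of three events:

- $C_{x-1}<a\le C_x$ and $U\ne W$, of probability at most $\mathbb P(U\ne W)/(\delta x)$;
- $C_{x-1}\ge a$ and $W=x-1$, of probability $\theta_{x-1}\pi/(b-a)$;
- $C_{x-1}\ge a$, $C_x=x-1$ and $W\ge x$, of probability $(\theta_{x-1}/x)\,\pi(b-x)/(b-a)$.

The last two add up to $\theta_{x-1}\pi/(\delta x)$. Averaging over the mixture gives (2). ∎

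### 1.3 The algorithm

Fix $q\in[\frac12,1)$, and a partition of $[0,\infty)$ into blocks $B_i=[a_i,a_{i+1})$, where $a_0=0$. The lengths are $2^{e_i}$, with integer exponents $0\le e_0\le e_1\le\cdots$. Let $f_i$ be the exponent of the block containing $2a_{i+1}$.

**Streams.** The flips whose positions are perfect squares are dealt in turn to a *pattern stream* and two *private streams*. All the others form the *main stream*. The first $s$ main flips lie within the first $s+O(\sqrt s)$ positions. The first $s$ flips of any other stream lie within the first $9s^2$.

**Patterns.** A block is *empty* if it contains no skeleton point, and *crowded* if it contains several. Otherwise it is *even* or *odd*, according to the index of its point. The block $B_0$ is always crowded. The *pattern* up to $B_i$ records whether $u<1-q$, together with the types of $B_0,\dots,B_i$.

Only the patterns are generated, by the interval algorithm of Han and Hoshi [5]. Assign to the patterns nested subintervals of $[0,1)$, with lengths equal to their probabilities. The pattern stream, read as a binary fraction, then selects the patterns for all $i$ at once.

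**Representatives.** The nonempty blocks are assigned the two private streams alternately. Each nonempty block $B_i$ has a *representative* $R_i$, equal to $a_i$ plus the integer spelled by

- the first $e_i$ flips of its private stream, if it is crowded;
- the main flips $f_i+1,\dots,f_i+e_i$, if it is odd and $u<1-q$;
- the main flips $1,\dots,e_i$, in every other case.

For $i\geq1$ it also has a countdown, drawn with FDR from its private stream after the first $e_i$ flips. When $u<1-q$, the first term is not drawn, but set to $J_1=R_i$.

**Theorem 1.** *For every $n\ge a_1$, the algorithm below stops almost surely and returns a uniform element of $[n]$. If $n-1$ lies in the block $[a,b)$, with $a\ge a_1$, then*
$$\lambda_n\le1+(2q-1)\,\frac ba\,\theta_{n-1}.\tag{3}$$
*For $q=\frac12$, it satisfies $X_n\in\{X_{n-1},n-1\}$ for all $n>a_1$.*

```text
function AlternatingDiceRoller(n)
    B ← the block containing n
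    generate the pattern up to B
    U ← the representative of the last nonempty block before B
    if B is empty then return U
    W ← the representative of B
    C ← the first term below n in the countdown of B
    if C < min B then return U
    else if W < n then return W
    else return C
```

*Proof.* Each step stops almost surely. The value $X_{a_i}$ is the representative of the block containing $Z(a_i)$. By Lemma 1, that block is chosen with probability proportional to its length. Given the patterns, its representative is uniform in it. So $X_{a_i}$ is uniform on $[a_i]$.

Between $a_i$ and $a_{i+1}$, the algorithm follows (1) with $U=X_{a_i}$ and $W=X_{a_{i+1}}$. Condition on the patterns. An empty block is a free crossing with $U=W$. A nonempty block with $u\ge1-q$ is also a free crossing, since its countdown shares no flip with $U$ or $W$.

We claim that a nonempty block with $u<1-q$ is a tied crossing. Consecutive nonempty blocks have different private streams, so it suffices to check that they share no main flip. If both use the main stream, one is even and the other, say $B_j$, is odd. Since $\ell'<\ln2$, both neighbours of the point in $B_j$ lie below $2a_{j+1}$. Thus the even block uses only the first $f_j$ main flips at most, and $B_j$ uses none of these.

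Lemma 2 now gives uniformity. We have $\mathbb P(U\ne W)=\delta$, so (3) follows from (2), Lemma 1 and $\ln(b/a)\le\delta b/a$. When $q=\frac12$, every nonempty block is a tied crossing. ∎

## 2. Analysis of the expected number of flips

We prune each die so that it stops as soon as the flips read determine its outcome almost surely. For a set $I$ of ranges, let $T(I)=\max_{n\in I}T_n$. Any procedure that finds all the outcomes in $I$ then gives an upper bound on $T(I)$.

Call the partition *fine at $n$* if at most $(\log n)^9$ blocks meet $[0,4n]$, and each of them has length at most $n/(\log n)^6$.

**Theorem 2.** *Fix $w\ge1$, and let $I=\{n,\dots,n+w-1\}$. If $n$ is large and the partition is fine at $n$, then*
$$\mathbb E\,T(I)\le(1+\psi(q))\log n+O(\sqrt{\log n}),$$
*with constants depending only on $w$.*

*Proof.* Every block that we need ends before $2n$, so its exponents satisfy $e_i,f_i\le\log n$.

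*The pattern.* The period $\ell+\ell'$ is at least $\ln4$, and $z_{-2}<1$. So only a fixed set of $O(\log n)$ indices $j$ can have $z_j\in[1,2n]$. The required pattern is determined by comparing these $\ln z_j$ with the numbers $\ln a_i$ for $1\le a_i\le 2n$, and $\ell$ with $-\ln(1-q)$.

These comparisons define $O((\log n)^{10})$ planes in the space of triples $(\varphi,\ell,\ell')$. Hence there are $P=O((\log n)^{30})$ patterns. The number $S$ of pattern flips needed satisfies $\mathbb P(S>s)\le P2^{-s}$, because an undecided dyadic interval contains a division point. Reaching these flips costs at most $9\,\mathbb ES^2=O((\log\log n)^2)$ on average.

*Typical patterns.* Call the pattern *typical* if the blocks meeting $I$ are empty, and the last nonempty block before them is not crowded. All outcomes in $I$ then equal the representative of the block of $Z(n)$. This needs at most $2\log n$ main flips if $Z(n)$ has odd index and $u<1-q$, and at most $\log n$ otherwise. By Lemma 1, the contribution is at most
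$$(1+\psi(q))\log n+O(\sqrt{\log n}).$$

*Other patterns.* Put $\eta=(\log n)^{-3}$. Some block meeting $I$ is nonempty with probability $O(\eta^2)$. Also,
$$\mathbb P(Z(n)<\eta n)=\eta,\qquad \mathbb P(u<2\eta)=\int_0^{2\eta}(\ell+\ell')\,du=O(\eta\log(1/\eta)).$$
Outside these events, the block $[a,b)$ of $Z(n)$ satisfies $\ln(b/a)<2\eta\le u\le\ell'\le\ell$, so it is not crowded. Atypical patterns thus have probability $O(\eta\log(1/\eta))$.

Given any pattern, we need at most $w+1$ representatives and $w$ countdowns. A call to FDR with range $m$ lasts more than $s$ flips with probability at most $m2^{-s}$. After the first term, each draw ends its countdown with probability at least $\frac12$. So the number of private flips has second moment $O((\log n)^2)$, and reaching the main and private flips costs $O((\log n)^2)$ on average. Atypical patterns therefore contribute $o(1)$. ∎

For $k\ge64$, put $h_k=2^{k-\lceil7\log k\rceil}$, which is a nondecreasing sequence. Use blocks of length $1$ below $2^{64}$, and blocks of length $h_k$ in each later interval $[2^k,2^{k+1})$. This partition is fine at every large $n$. Taking $q=\frac12$ gives the following.

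**Corollary.** *There is a consistent roller with*
$$\mathbb ET_n\le\frac{3-\ln2}{2}\log n+O(\sqrt{\log n}).$$

## 3. A lower bound for every roller

The lower bound needs the constraint on churn only on average.

**Theorem 3.** *Let $\lambda=L/2+q$ be as in the Main Theorem. If a roller satisfies*
$$\sum_{m=2}^n\mathbb P(X_m\ne X_{m-1})\le(\lambda+o(1))\ln n,\tag{4}$$
*then $\limsup t_n/\log^{(L)}n\ge\psi(q)$. If the roller is consistent, then for every large integer $\nu$, some $n\in[2^\nu,2^{\nu+\lceil\sqrt\nu\rceil}]$ satisfies*
$$\mathbb ET_n\ge\frac{3-\ln2}{2}\log n-O(\sqrt{\log n}).$$

We first show that many of the values taken by a roller are expensive throughout their lifetime. We then compare their lifetimes with the number of changes available.

### 3.1 Runs and their weights

Fix an arbitrary roller, and powers of two $N=2^\nu$, $A=2^r$ and $M=2^\mu$, with $r\ge1$ and $2\le\mu\le\nu$. Let $G_M$ be the grid of multiples of $h=N/M$ in $[N,AN]$. We discard the null set of streams on which some die fails to stop.

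A *run* is a maximal set of consecutive points of $G_M$ on which $X_x$ is constant. The *depth* and the *weight* of a run $\rho$ are
$$s(\rho)=\min_{x\in\rho}T_x-\nu\ \ge0,\qquad \beta(\rho)=\min\{1,\,s(\rho)/\mu\}.$$
Let $K_M$ be the expected number of runs, and $D_M$ their expected total weight.

**Lemma 3.** *For every roller,*
$$D_M\ge\frac{\ln A}2-K_M\,\frac{9+\log(\mu+1)}{2\mu}.$$

*Proof.* At each step, probability must flow from all the old values to a few new ones. We show that changes between runs of small depth cannot concentrate this flow by much.

*Step 1: traffic through a value.* Let $X'$ be the roller applied to an independent stream. For a run $\rho$ of $X$ with value $j$, define the positive integer
$$v(\rho)=\big\lceil N\cdot\mathbb P(X'_y=j\text{ for some }y\in\rho)\big\rceil,$$
where the probability is over $X'$ alone.

Count the pairs formed by a run of $X$ and a run of $X'$ that intersect and have the same value. In each pair, the first point of one run lies in the other. At the first point of a given run, the other copy has the same value with probability at most $1/N$. The expected number of pairs is therefore at most $2K_M/N$. Allowing for the rounding,
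$$\mathbb E\sum_\rho v(\rho)\le3K_M.\tag{5}$$

*Step 2: a graph of changes.* Fix $x\in G_M$ with $x>N$. We define a directed multigraph on $[x]$. For $0\le s\le\mu$ and $v\ge1$, it has one arc $i\to j$ of type $(s,v)$ if the following happens on some stream: a run $\rho$ of value $i$ ends at $x-h$, the next run $\rho^+$ has value $j$, and
$$s=\max\{s(\rho),s(\rho^+)\},\qquad v=v(\rho^+).$$

We claim that at most $v2^s$ arcs of type $(s,v)$ enter $j$. Take a stream that witnesses such an arc, and let $\omega$ be its prefix of length $\nu+s$.

This prefix determines $i$. Indeed, some die in $\rho$ stops within $\omega$. So the largest grid point below $x$ whose die stops within $\omega$ belongs to $\rho$, and its outcome is $i$.

Some die in $\rho^+$ also stops within $\omega$. Hence all the streams extending $\omega$ belong to the event
$$E_y=\{X_z=j\text{ for some }z\in G_M\cap[x,y]\},\qquad y=\max\rho^+,$$
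and $\mathbb P(E_y)\le v/N$. For fixed $x$ and $j$, the events $E_y$ increase with $y$. The largest of them that has probability at most $v/N$ accommodates at most $v2^s$ prefixes of length $\nu+s$. This proves the claim.

*Step 3: a potential.* Give each arc of type $(s,v)$ the length $s+2v+\log(\mu+1)$. By the claim, the sum of $2^{-\text{length}}$ over the arcs entering any vertex is at most $\sum_{v\geq1} v4^{-v}=4/9$.

Let $d(i)$ be the directed distance, possibly infinite, from $i$ to the set $[x-h,x)$ of new values. Summing backwards over paths gives
$$\sum_i2^{-d(i)}\le h\sum_{m\ge0}(4/9)^m<2h .$$
Put $\Phi(i)=\min\{d(i),\mu\}$. The average of $2^{-\Phi}$ over $[x-h]$ is at most $2h/N+1/M=3/M$. By Jensen's inequality, the average of $\Phi$ is at least $\mu-2$. Since $\Phi$ vanishes on the new values, and both dice are uniform,
$$\mathbb E\big[\Phi(X_{x-h})-\Phi(X_x)\big]=\Big(\frac1{x-h}-\frac1x\Big)\sum_{i<x-h}\Phi(i)\ge\frac hx(\mu-2).\tag{6}$$

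*Step 4: summation.* When a run $\rho$ gives way to $\rho^+$ at $x$, the potential drops by at most
$$\mu\beta(\rho)+\mu\beta(\rho^+)+2v(\rho^+)+\log(\mu+1).$$
If both depths are at most $\mu$, this follows from the corresponding arc. Otherwise it follows from $0\le\Phi\le\mu$.

Now sum (6) over $x$. Each run takes part in at most two changes, and
$$\sum_x\frac hx=\sum_{m=M+1}^{AM}\frac1m\ge\ln A-\frac1M.$$
Using (5), we obtain
$$(\mu-2)(\ln A-1/M)\le2\mu D_M+K_M\big(6+\log(\mu+1)\big).$$
Finally, a new value occurs at $x$ with probability $h/x$, so $K_M\ge\max\{1,\ln A\}$. The left side is thus at least $\mu\ln A-3K_M$, and the lemma follows. ∎

### 3.2 The lifetime of expensive runs

Put $\tau=r+\max_{N\le n\le AN}t_n$, so that $\mathbb E(T_x-\nu)\le\tau$ on the grid.

**Lemma 4.** *For every power of two $M'$ with $4\le M'\le M$,*
$$K_{M'}\le K_M-D_M+AM'\tau/\mu.\tag{7}$$
*For every $q\in(0,1)$,*
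$$\frac\tau\mu\ge1-q-\frac2M-\frac{K_M-D_M}{\ln A}\,\ln\frac1q.\tag{8}$$

*Proof.* The grid $G_{M'}$ has at most $AM'$ points. So the runs of $G_M$ that meet it have expected total weight at most $AM'\tau/\mu$. Weights are at most one, so the expected number of runs that miss it is at least $D_M-AM'\tau/\mu$. The number of runs on $G_{M'}$ is at most the number of runs of $G_M$ that meet it. This proves (7).

For (8), give the grid point $x$ the duration $m(x)=\ln(1+h/x)$. Let $m(\rho)$ be the total duration of a run, and let $H\ge\ln A$ be that of the grid. By the definition of the weights,
$$\mathbb E\sum_\rho\beta(\rho)m(\rho)\le H\tau/\mu.$$
Let $\gamma=\ln(1/q)$. Since $0\le\beta\le1$,
$$\beta(\rho)m(\rho)\ge\min\{m(\rho),\gamma\}-\gamma\,(1-\beta(\rho)).$$

A run of value $i$ starts above $i$. Its points with $q(x+h)\le i$ form an initial segment, whose duration is therefore at most $\gamma$. Hence
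$$\mathbb E\sum_\rho\min\{m(\rho),\gamma\}\ge\sum_x m(x)\,\mathbb P\big(X_x\ge q(x+h)\big)\ge H\Big(1-q-\frac2M\Big).$$
Combine the three inequalities, divide by $H$, and use $K_M\ge D_M$. ∎

### 3.3 Proof of Theorem 3

Suppose that $t_n\le\kappa\log^{(L)}n$ for all large $n$. Fix $A=2^r$ and $\varepsilon>0$. By (4), infinitely many powers $N$ of $A$ satisfy
$$K_N\le1+(\lambda+\varepsilon)\ln A .$$
Let $N\to\infty$ along these. Put $\Lambda=\log^{(L)}N$, so that $\tau\le(\kappa+o(1))\Lambda$.

We pass through $L$ successively coarser grids. Let $M_1=N$. Writing $\mu_j=\log M_j$, let $M_{j+1}$ be the largest power of two not exceeding $\mu_j/\Lambda^2$, for $j<L$. Then
$$\mu_{j+1}=\log\mu_j-2\log\Lambda+O(1).$$
By induction, $\mu_j\sim\log^{(j)}N$ for $1\le j\le L$.

All the numbers $K_{M_j}\le K_N$ are bounded, so Lemma 3 gives $D_{M_j}\ge\frac12\ln A-o(1)$. The last term in (7) is at most $A\tau/\Lambda^2=o(1)$. Applying (7) $L-1$ times, and then Lemma 3 on the last grid,
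$$K_{M_L}-D_{M_L}\le1+(\lambda+\varepsilon-L/2)\ln A+o(1).$$
Since $\lambda-L/2=q$, inequality (8) on that grid gives, in the limit,
$$\kappa\ge\psi(q)-\Big(\varepsilon+\frac1{\ln A}\Big)\ln\frac1q .$$
Letting $\varepsilon\to0$ and $A\to\infty$ proves the first assertion.

For a consistent roller, $K_N\le1+\ln A$ for all $N$ and $A$. Take $M=N$ and $r=\lceil\sqrt\nu\rceil$. Lemma 3 gives
$$\frac{K_N-D_N}{\ln A}\le\frac12+O(\nu^{-1/2}).$$
Then (8), with $q=\frac12$, gives $\tau\ge\psi(\frac12)\nu-O(\sqrt\nu)$. This is the second assertion. ∎

## 4. Trading changes for flips to attain the lower bound

**Theorem 4.** *For every fixed $\lambda=L/2+q$ as in the Main Theorem, there is a roller with*
$$\lambda_n\le\lambda+o(1)\qquad\text{and}\qquad t_n\le(\psi(q)+o(1))\log^{(L)}n .$$

We first build dice for ranges within a constant factor of each other, and then join these families.

Let $g$ be a nondecreasing function, defined for large arguments and tending to infinity. Call the pair $(\lambda,g)$ *locally attainable* if the following holds. For all integers $r,w\ge1$, all $\varepsilon>0$ and all sufficiently large $k$, there are dice for the ranges $2^k\le n\le2^{k+r}$ such that

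- $\lambda_n\le\lambda+\varepsilon$ for $n>2^k$;
- $\mathbb ET(I)\le k+(1+\varepsilon)g(k)$ for every set $I$ of at most $w$ consecutive ranges among these.

In the next two lemmas, $k\to\infty$ while all other parameters are fixed.

### 4.1 Shifting the blocks

The extra churn of a free crossing grows from one end of the block to the other. A random shift evens it out.

Let $Q$ be a power of two. Take blocks of a common length $o(n)$, and shift them by $\sigma/Q$ of that length, where $\sigma$ is uniform on $[Q]$. If $[a,b)$ is the block containing $n-1$, then $\lfloor Q(n-1-a)/(b-a)\rfloor$ is uniform on $[Q]$. Since $\theta_{n-1}\le\frac ba\cdot\frac{n-1-a}{b-a}$,
$$\mathbb E\,\theta_{n-1}\le\frac12+\frac1{2Q}+o(1).\tag{9}$$

**Lemma 5.** *For $\frac12\le q<1$, the pair $(q+\frac12,\ k\mapsto\psi(q)k)$ is locally attainable.*

*Proof.* Read $\sigma$ from the first $\log Q$ flips. On the rest of the stream, run the Alternating Dice Roller with $\sigma$ blocks of length $h_k/Q$, followed by blocks of length $h_k$. For large $k$, this partition is fine at every $n\in[2^k,2^{k+r}]$. Theorem 2 gives
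$$\mathbb ET(I)\le k+\psi(q)k+O(\sqrt k),$$
and $\psi(q)>0$. By (3) and (9), the churn is at most $q+\frac12+\frac1{2Q}+o(1)$. Take $Q$ large. ∎

### 4.2 Gaining a logarithm for half a unit of churn

**Lemma 6.** *If $(\lambda,g)$ is locally attainable, so is $(\lambda+\frac12,\ k\mapsto g(\log k))$.*

*Proof.* Given $r,w,\varepsilon$, fix a large power of two $Q$ and a small $\varepsilon'>0$. Put $k'=\lfloor\log k\rfloor$ and $h=2^{k-k'-1}$. Take dice $Y_y$ for $2^{k'}\le y\le2^{k'+r+2}$ from the hypothesis, with error $\varepsilon'$ and for sets of $2Q+1$ consecutive ranges.

Allocate the stream in this order:

1. $\log Q$ flips give $\sigma\in[Q]$.
2. $\log h$ flips give a uniform $V\in[h]$.
3. The next $k'$ flips go to the dice $Y$.
4. In each later group of $Q+1$ flips, the first $Q$ go to $Y$, and the last goes to a countdown stream.

Call $hy$ an *anchor* if $y\equiv\sigma\pmod Q$. At an anchor, set
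$$X_{hy}=hY_y+V,$$
which is uniform on $[hy]$. Between consecutive anchors $a<b$, use a free crossing. Every countdown is drawn with FDR from the beginning of the countdown stream. For large $k$, this defines $X_n$ for all $n\in[2^k,2^{k+r}]$, and $X_n$ is uniform by Lemma 2.

Given $\sigma$, each crossing has
$$\mathbb P(U\ne W)\le(\lambda+\varepsilon')\ln(b/a),\qquad \mathbb P(W\ge a)=\delta,\qquad b/a=1+O(1/k).$$
By (2) and (9), the churn is at most $\lambda+\varepsilon'+\frac12+\frac1{2Q}+o(1)$.

A set $I$ of at most $w$ consecutive ranges is covered by two adjacent crossings. First find the values at their three anchors. If these agree, all the outcomes in $I$ are known. They disagree with probability $O(1/k)$. In that case, draw the two countdowns. These are independent of the anchor values, and cost $O(k)$ flips on average.

The dice $Y$ always read at least $k'$ flips, and only their later flips are interleaved. Therefore
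$$\mathbb ET(I)\le k+(1+1/Q)(1+\varepsilon')\,g(k')+O(1).$$
Since $g(k')\le g(\log k)$ and $g\to\infty$, suitable choices of $Q$ and $\varepsilon'$ complete the proof. ∎

### 4.3 Joining the families

**Lemma 7.** *If $(\lambda,g)$ is locally attainable, some roller has $\lambda_n\le\lambda+o(1)$ and $t_n\le(1+o(1))\,g(\log n)$.*

*Proof.* Choose integers $k_1<k_2<\cdots$ whose differences $d_j=k_{j+1}-k_j$ satisfy $d_1=2$ and $d_{j+1}\in\{d_j,2d_j\}$. Take $k_1$ large, and let $d_j$ tend to infinity so slowly that $d_j=o(g(k_j))$ and a family of dice exists at $k=k_j$ with $r=3d_j$, $w=1$ and $\varepsilon=1/d_j$. This $j$-th family covers the ranges from $2^{k_j}$ to $2^{k_{j+2}}$.

Let family $j$ skip the positions beyond $k_j$ that are multiples of $d_j$. The flips at the multiples of $d_{j+1}$ beyond $k_{j+1}$ are then unused by families $j$ and $j+1$. They spell a uniform real $\xi_j\in[0,1]$, independent of these two families.

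For $2^{k_{j+1}}\le n\le2^{k_{j+2}}$, use family $j+1$ if
$$\xi_j<\frac{\log n-k_{j+1}}{d_{j+1}},$$
and family $j$ otherwise. At the common endpoints, these definitions agree almost surely. Use FDR for the finitely many remaining ranges. All the outcomes are uniform.

The choice of family differs between $n-1$ and $n$ with probability at most $2/(nd_{j+1})$. Thus $\lambda_n\le\lambda+3/d_j$.

The comparison needs at most two digits of $\xi_j$ on average, so it ends on average within $2d_{j+1}$ positions after $k_{j+1}$. If family $i$ is chosen, it stops on average within $(1+o(1))g(k_i)$ positions after $k_i$, skipped flips included. Hence
$$\mathbb ET_n\le k_{j+1}+2d_{j+1}+(1+o(1))\,g(k_{j+1})\le\log n+(1+o(1))\,g(\log n).\qquad∎$$

*Proof of Theorem 4.* Start from Lemma 5, apply Lemma 6 $L-1$ times, and conclude with Lemma 7. ∎

The condition $\limsup\lambda_n\le\lambda$ implies (4). So Theorems 3 and 4, together with the Corollary, prove the Main Theorem.

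## 5. Conclusion

The bounded toll of the Fast Dice Roller depends on treating each range separately. If the dice share a stream and must be consistent, even the leading term changes, by the factor $(3-\ln2)/2$. A churn of $3/2$ is exactly what is needed to restore the leading term $\log n$. Each further half unit adds one logarithm to the toll, and the leading constant is periodic in the churn.

**Open problems.** Our constructions economize flips only, and we make no claim about their running time. Can the constant $(3-\ln2)/2$ be reached with a few word operations, as in JumpBackHash? The second-order term for consistent rollers is also open, since our bounds leave a gap of $O(\sqrt{\log n})$. Finally, Lumbroso reduces the toll by drawing several dice in one batch. It would be interesting to find the optimal toll for a batch of $j$ dice that are independent at each range and individually consistent.
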